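\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\op}{\mathrm{op}}

\begin{document}
\title{On uniform approximation by deep networks\\ with blocks of bounded size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study networks that compose arbitrarily many blocks $\R^d\to\R^d$ of a fixed size, such as residual networks and transformers whose state has the dimension of the data. Very small blocks are known to give universal approximation in integral norms. We prove that for $d\geq2$ no fixed size gives uniform approximation of all continuous maps $[0,1]^d\to\R^d$. If each block has at most $P$ affine pieces, the worst error on $1$-Lipschitz maps has the exact order $P^{-1/d}$, which a single block already attains. The obstruction also restricts decision regions, and it determines exactly which complex polynomials can be approximated. The proof extends an argument of \cite{BDS} from injective layers to arbitrary continuous blocks.
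\end{abstract}

\section{Introduction}
Many current architectures are built by repeating one type of block. The block reads a state vector, expands it internally and returns a state of the same dimension. Residual networks \cite{He} and transformers are the main examples. A single block of unrestricted size approximates every continuous map \cite{Cyb,Leshno}, so the interesting question is whether the size can be fixed once and for all, with depth doing the rest. There is good reason to expect this. Composition makes the number of affine pieces grow exponentially \cite{Mont,Telg}, and in integral norms tiny blocks are indeed sufficient \cite{LJ,Yun,ZZY}.

For the uniform norm, the known universality results for such blocks enlarge the state beyond the dimension of the data \cite{TG,FHP,ZZY}. This is necessary when the blocks are invertible or nearly so \cite{BDS,John,Dupont}. A general block, however, can fold space, create bounded decision regions and undo links \cite{LJ,RL}. It has remained open whether such blocks, of a sufficiently large fixed size, make the enlargement unnecessary. We show that they do not when the input and the output have the same dimension $d\geq2$.

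We use the following notation. Throughout, $d\geq2$ and $K=[0,1]^d$. The Euclidean norm is $\|\cdot\|$, the operator norm is $\|\cdot\|_{\op}$, and $\|f\|_A=\sup_{x\in A}\|f(x)\|$. The unit circle of $\C$ is $S^1$, and components are always connected components. A \emph{block} is a continuous map $B:\R^d\to\R^d$, and a \emph{network} is a composition $F=B_L\circ\dots\circ B_1$ of any length $L$. Affine input and output layers count as blocks. A block \emph{has at most $P$ pieces} if there are $P$ affine maps such that at every point it agrees with one of them. A \emph{residual block of inner width $k$} has the form
\begin{equation}\label{res}
x\mapsto x+W'\sigma(Wx+b)+b',
\end{equation}
where $W$ has $k$ rows and the continuous activation $\sigma$ acts on each coordinate. No restriction is placed on the weights. Finally, $\omega_{\min}(\sigma,k,d)$ is the least $w$ for which the compositions of an affine map $\R^d\to\R^w$, any number of maps (\ref{res}) on $\R^w$ and an affine map $\R^w\to\R^d$ are dense in $C(K,\R^d)$.

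\section{Related work}
Our starting point is a statement about classifiers. It will be convenient to count ties for every class involved.

\begin{definition}
The closed decision regions of $F:\R^d\to\R^m$ are the sets $C_i=\{x:F_i(x)\geq F_k(x)\text{ for all }k\}$, $i=1,\dots,m$.
\end{definition}

Beise, Dias Da Cruz and Schr\"oder \cite{BDS} treat the corresponding open regions of plain networks of width at most $d$, with a strictly monotone activation or ReLU. They prove that no component is bounded; see also \cite{John}. Their idea is to compare a component in the input space with the region of the last hidden layer into which it is mapped. For injective layers, invariance of domain would force a bounded component to fill that region, which is an unbounded polyhedron.

Residual networks escape this conclusion. Lin and Jegelka \cite{LJ} showed that inner width one is enough for approximation in $L^1$, and Yun et al.\ \cite{Yun} proved an analogous theorem for transformers with two heads of size one and four hidden neurons per block. The best general bounds for residual networks that we know of are the following, stated here for equal input and output dimension.

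\begin{theorem}[Zhou, Zhou and Yang \cite{ZZY}]\label{thZZY}
Let $\sigma$ be ReLU or leaky ReLU and $k\geq1$. Residual networks of inner width $k$ and state dimension $d$ are dense in $L^1(K,\R^d)$. For the uniform norm,
\begin{equation}\label{gap}
d\leq\omega_{\min}(\sigma,k,d)\leq 2d.
\end{equation}
\end{theorem}

Two kinds of results bear on whether the left inequality can be an equality. First, Kuehn, Kuntz and W\"ohrer \cite{KKW} exclude universality in ranges of the weights in which the network has no critical points. Second, a ReLU residual network with state dimension $d$ agrees on $K$ with a plain network of width $d+k$. The lower bounds of Hwang \cite{Hwang} and of Chu and Weinkove \cite{CW} therefore exclude equality when $k<d$ and $d\in\{2,3,4,7,8\}$. Their targets are double covers, beginning with a circle wound twice around itself. This route cannot reach any $k\geq d$, because plain ReLU networks of width $2d$ are universal \cite{HS}. Degree theory has also been used to bound the width needed to separate linked sets \cite{Yang}.

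Some restriction on the blocks is needed for a negative answer. By a theorem of Schreier and Ulam \cite{SU}, finitely many suitably chosen continuous self-maps of a ball generate a dense semigroup.

In this paper we keep the filling step of \cite{BDS}, replace injectivity by a nonzero Brouwer degree, and apply the step after every block. The degree of a bounded component then factors over the blocks. We combine this with the observation, familiar from Ritt's theory of polynomial decomposition \cite{Ritt}, that a prime degree cannot be shared among factors. As a result, the left inequality in (\ref{gap}) is strict for every $d\geq2$ and every $k$, and we obtain the order of the error that remains at infinite depth.

\section{Results}
We recall the properties of the Brouwer degree that we need, see \cite[Chapter 1]{Deim}. Let $U\subset\R^d$ be bounded and open, $F$ continuous and $y\notin F(\partial U)$.
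\begin{enumerate}
\item[(D1)] If $\deg(F,U,y)\neq0$, then $y\in F(U)$.
\item[(D2)] The degree is invariant under homotopies that avoid $y$ on $\partial U$. It is constant for $y$ in a connected set $V$ disjoint from $F(\partial U)$, and we then write $\deg(F,U,V)$.
\item[(D3)] If finitely many disjoint open subsets of $U$ contain all solutions of $F(x)=y$ in $U$, their degrees add up to $\deg(F,U,y)$.
\item[(D4)] A solution near which $F$ is injective contributes $\pm1$. At a regular point, this is the sign of the Jacobian.
\item[(D5)] (Leray's product formula.) If $F=G\circ H$ with blocks $G$ and $H$, then $\deg(F,U,y)=\sum_W\deg(H,U,W)\deg(G,W,y)$, where $W$ runs over the bounded components of $\R^d\setminus H(\partial U)$.
\end{enumerate}
Properties (D1)--(D4) also hold for maps into the sphere $S^d$, where the degree can be computed in a chart.

\begin{definition}
For a block $B$ let $\Delta(B)=\sup|\deg(B,U,y)|$, taken over all bounded open $U$ and all $y\notin B(\partial U)$. For an integer $D\geq1$, let $\Net_D$ be the set of networks, of any depth, all of whose blocks satisfy $\Delta\leq D$.
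\end{definition}

The first lemma shows that fixing the size of a block bounds $\Delta$, whatever the weights are.

\begin{lemma}\label{lemDelta}
\begin{enumerate}
\item[(a)] An injective block has $\Delta\leq1$. A complex polynomial of degree $N$, as a block on $\R^2$, has $\Delta\leq N$.
\item[(b)] A block with at most $P$ pieces has $\Delta\leq P$.
\item[(c)] Let $(B_\vartheta)$ be a family of blocks with finitely many real parameters such that $(\vartheta,x)\mapsto B_\vartheta(x)$ is definable in an o-minimal expansion of the real field. Then $\sup_\vartheta\Delta(B_\vartheta)<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that for almost every $y$ the set $B^{-1}(y)$ has at most $N$ points and $B$ is injective near each of them. Then $\Delta(B)\leq N$ by (D2)--(D4). This gives (a).

In (b), let $A_i$ be the distinct affine maps and let $E$ be the set on which two of them agree. It is a finite union of proper affine subspaces. Discard the null set formed by the sets $A_i(E)$ and the images of the singular $A_i$. For any other $y$ and any $x\in B^{-1}(y)$, continuity shows that $B$ agrees near $x$ with one invertible $A_i$. Each $i$ occurs for at most one $x$.

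For (c) we use standard facts from \cite{vdD}. Each $B_\vartheta$ is $C^1$ outside a closed definable set of dimension less than $d$, whose image is a null set. Discard this image and the critical values, which form a null set by Sard's theorem. The remaining fibres are discrete and consist of regular points. Their size is bounded independently of $(\vartheta,y)$, because the members of a definable family have a bounded number of components.
\end{proof}

\begin{remark}\label{remTame}
Part (c) covers every fixed architecture built from arithmetic operations, ReLU, leaky ReLU, $\tanh$, sigmoid, softplus, SiLU, softmax and regularized layer normalization \cite{Wilkie}, as well as GELU \cite{Speiss}.
\end{remark}

If $X$ is a component of an open set $F^{-1}(V)$, then $F(\partial X)\cap V=\emptyset$. Hence $\deg(F,X,V)$ is defined when $X$ is bounded and $V$ is connected. The next lemma is our form of the filling step of \cite{BDS}.

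\begin{lemma}\label{lemFill}
Let $F=G\circ H$ with blocks $G$ and $H$, let $V\subset\R^d$ be open and connected, and let $X$ be a bounded component of $F^{-1}(V)$ with $\deg(F,X,V)\neq0$. Then $Y=H(X)$ is a bounded component of $G^{-1}(V)$, the set $X$ is a component of $H^{-1}(Y)$, and
\[\deg(F,X,V)=\deg(H,X,Y)\,\deg(G,Y,V).\]
\end{lemma}

\begin{proof}
Let $Y$ be the component of $G^{-1}(V)$ that contains $H(X)$. Since $X\subset H^{-1}(Y)\subset F^{-1}(V)$, the set $X$ is a component of $H^{-1}(Y)$. In particular, $Y$ does not meet $H(\partial X)$.

The sum in (D5), for $U=X$, has a nonzero term. Let $W$ belong to any such term. By (D1) we have $W\subset H(X)\subset Y$. As $Y$ is connected and avoids $H(\partial X)$, also $Y\subset W$. Thus $W=H(X)=Y$, and this is the only nonzero term.
\end{proof}

An approximation can break a preimage into many components, and a large total degree might then be a sum of small ones. A winding condition prevents this.

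\begin{proposition}\label{propWind}
Let $F=B_L\circ\dots\circ B_1$ and let $p$ be a prime. Let $U\subset\R^d$ be bounded and open, let $V\subset\R^d$ be open and connected, and let $\theta:U\to S^1$ and $\alpha:V\to S^1$ be continuous. Assume that
\begin{enumerate}
\item[(i)] $F(\partial U)\cap V=\emptyset$ and $\deg(F,U,V)\neq0$,
\item[(ii)] $\alpha$ has winding number one along some closed path in $V$,
\item[(iii)] $\alpha(F(x))\neq-\theta(x)^p$ for all $x\in U\cap F^{-1}(V)$.
\end{enumerate}
Then $\Delta(B_j)\geq p$ for some $j$.
\end{proposition}

\begin{proof}
By (i), each component of $F^{-1}(V)$ that meets $U$ lies in $U$. For $y\in V$, the compact set $F^{-1}(y)\cap U$ meets only finitely many of them. By (D3), one of them, say $X$, has nonzero degree. We show that $p$ divides this degree.

By (iii), the principal $p$-th root of $(\alpha\circ F)\theta^{-p}$ is continuous on $X$. Its product with $\theta$ is a continuous map $\beta:X\to S^1$ with $\beta^p=\alpha\circ F$. The covering
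\[\widetilde V=\{(y,\zeta)\in V\times S^1:\zeta^p=\alpha(y)\}\]
of $V$ has $p$ sheets, and it is connected by (ii). For $y\in V$, the set $F^{-1}(y)\cap X$ splits into $p$ disjoint compact sets according to the value $\zeta$ of $\beta$. Let $\mu(y,\zeta)$ be the degree of $F$ at $y$ on a small neighbourhood of the set that belongs to $\zeta$. By (D3) this is well defined and $\deg(F,X,y)=\sum_\zeta\mu(y,\zeta)$.

Let $Q\subset V$ be an open ball and $\zeta(\cdot)$ a continuous $p$-th root of $\alpha$ on $Q$. On $X\cap F^{-1}(Q)$, the continuous function $\beta/(\zeta\circ F)$ takes values in the $p$-th roots of unity. The set $O$ on which it equals $1$ is therefore open, and relatively closed in $F^{-1}(Q)$. So $F(\partial O)\cap Q=\emptyset$, and $\mu(y,\zeta(y))=\deg(F,O,y)$ is constant on $Q$. Hence $\mu$ is locally constant, and thus constant, on $\widetilde V$. It follows that $\deg(F,X,V)=p\mu$.

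Now apply Lemma \ref{lemFill} repeatedly, splitting off one block at a time. With $X_0=X$ and $X_j=B_j(X_{j-1})$ we obtain
\[0\neq p\mu=\prod_{j=1}^L\deg(B_j,X_{j-1},X_j).\]
Since $p$ is prime, one factor is a nonzero multiple of $p$.
\end{proof}

To get the right order of the error, we need a target with a bounded Lipschitz constant and as many turns as the volume allows. We wind a tube that runs through the whole cube.

\begin{lemma}\label{lemTarget}
Let $n\geq2$ be even and let $p\leq n^d$ be a prime. There is a $14$-Lipschitz map $f:\R^d\to\R^d$, supported in $(0,n)^d$, such that $\|F-f\|_{[0,n]^d}\geq1/12$ for all $F\in\Net_{p-1}$.
\end{lemma}

\begin{proof}
\emph{The tube.} Consider the $n^d$ unit cubes of $[0,n]^d$, two of them being adjacent if they share a facet. Running through the last $d-1$ coordinates along a Hamiltonian path shows that this graph contains a spanning $n\times n^{d-1}$ grid. Since $n$ is even, it has a Hamiltonian cycle. In each cube, join the centres of the two facets used by the cycle. Use a segment if they are opposite, and otherwise a quarter circle of radius $1/2$ orthogonal to both. This gives a closed $C^1$ curve $\gamma$ of length $\ell\geq\pi n^d/4\geq\pi$. We parametrize it by arc length, so that $\|\gamma''\|\leq2$ on each smooth piece.

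Transport an orthonormal frame of the normal space, written as a $d\times(d-1)$ matrix, by $E_0'=-\gamma'(\gamma'')^TE_0$. Then $E_0(\ell)=E_0(0)R$ with $R\in SO(d-1)$. Choose a skew-symmetric $A$ with $e^{\ell A}=R^{-1}$ and $\|A\|_{\op}\leq\pi/\ell\leq1$. The frame $E(s)=E_0(s)e^{sA}$ closes up and satisfies $\|E'\|_{\op}\leq3$. Put
\[\tau(s,u)=\gamma(s)+E(s)u,\qquad s\in\R/\ell\mathbb{Z},\quad u\in\R^{d-1},\quad\|u\|\leq1/6.\]
Within each cube, the normal discs are disjoint. They form a cylinder or a quarter of a solid torus, which meets the boundary of the cube only in its two end discs. So $\tau$ is an embedding into $(0,n)^d$. Its derivative differs from the orthogonal matrix $(\gamma',E)$ by at most $1/2$ in operator norm. Hence its Jacobian has constant sign, and the derivative of $\tau^{-1}$ has norm at most $2$.

\emph{The target.} Identify $\R^d$ with $\C\times\R^{d-2}$ and set
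\[g(s,u)=\Big(\big(\tfrac16+u_1\big)e^{2\pi ips/\ell},u_2,\dots,u_{d-1}\Big),\qquad\chi(u)=\min\{1,2-12\|u\|\}.\]
Let $f=(\chi g)\circ\tau^{-1}$ on the tube and $f=0$ elsewhere. We have $\|g\|\leq1/3$. The partial derivatives of $g$ are mutually orthogonal, those in $u$ have norm one, and $\|\partial_sg\|\leq2\pi p/(3\ell)\leq8/3$. So the derivative of $\chi g$ has norm at most $8/3+12/3=20/3$. The map $f$ is continuous, and off finitely many algebraic hypersurfaces it is smooth with derivative of norm at most $40/3$. It is therefore $14$-Lipschitz.

\emph{The error.} Let $F$ be a network with $\varepsilon=\|F-f\|_{[0,n]^d}<1/12$. Let $Z=\frac16S^1\times\{0\}$ and
\[U=\tau\big(\{\|u\|<\tfrac1{12}\}\big),\qquad V=\{y:\dist(y,Z)<\tfrac1{12}-\varepsilon\}.\]
On $\overline U$ we have $\dist(f(\tau(s,u)),Z)=\|u\|$. Thus the linear homotopy from $f$ to $F$ avoids $V$ on $\partial U$. A generic point of $Z$ has $p$ preimages under $f$ in $U$, all regular and of the same sign. So $\deg(F,U,V)=\pm p$.

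Let $\theta(\tau(s,u))=e^{2\pi is/\ell}$, and let $\alpha(y)$ be the complex coordinate of $y$ divided by its modulus. Then (ii) of Proposition \ref{propWind} holds along $Z$. On $U$, the complex coordinate of $f$ is $\rho\theta^p$ with $\rho>1/12>\varepsilon$, which gives (iii). Hence some block of $F$ has $\Delta\geq p$.
\end{proof}

We can now state the main result. Let
\[\mathcal E_d(P)=\sup_f\,\inf_F\|F-f\|_K,\]
where $f$ runs over the $1$-Lipschitz maps $K\to\R^d$ and $F$ over the networks of any depth whose blocks have at most $P$ pieces.

\begin{theorem}\label{thMain}
Let $d\geq2$. For every $D\geq1$ there is a $1$-Lipschitz map $f_D:\R^d\to\R^d$, supported in the interior of $K$, such that
\begin{equation}\label{lower}
\|F-f_D\|_K\geq\tfrac1{500}D^{-1/d}\qquad\text{for all }F\in\Net_D.
\end{equation}
Moreover, for every $P\geq1$,
\[\tfrac1{500}P^{-1/d}\leq\mathcal E_d(P)\leq6d^{3/2}P^{-1/d},\]
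and a single block suffices for the upper bound.
\end{theorem}

\begin{proof}
By Bertrand's postulate there is a prime $p$ with $D<p\leq2D$. Let $n$ be the least even integer with $n^d\geq2D$. Then $n\leq2(2D)^{1/d}\leq2\sqrt2\,D^{1/d}$. With $f$ from Lemma \ref{lemTarget}, put $f_D(x)=f(nx)/(14n)$. Affine maps have $\Delta\leq1$, so $\Net_D$ is invariant under rescaling of the input and the output. Therefore $\|F-f_D\|_K\geq1/(168n)$ for $F\in\Net_D$. Since $168\cdot2\sqrt2<500$, this proves (\ref{lower}). Lemma \ref{lemDelta}(b) gives the lower bound for $\mathcal E_d(P)$.

For the upper bound, a constant block is enough if $P^{1/d}<3d$. Otherwise let $n=\lfloor P^{1/d}/(3d)\rfloor\geq P^{1/d}/(6d)$. Divide $K$ into $n^d$ cubes, triangulate each in the standard way by $d!$ simplices, and interpolate the target linearly. The error is at most $\sqrt d/n$. Extend the interpolant to $\R^d$ by composing it with the nearest point projection onto $K$. The resulting block has at most $3^dd!\,n^d\leq P$ pieces.
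\end{proof}

Thus depth does not improve the order of the error. By contrast, in state dimension $2d$ the error is zero already for $P=2$, by Theorem \ref{thZZY} with $k=1$.

\begin{corollary}\label{corRes}
Let $d\geq2$ and $k\geq1$. For each of the activations in Remark \ref{remTame},
\[\omega_{\min}(\sigma,k,d)\geq d+1.\]
For ReLU and leaky ReLU there is a $1$-Lipschitz map $K\to\R^d$ whose uniform distance from every residual network of state dimension $d$ and inner width $k$ is at least $\frac1{1400}\min\{1,d/k\}$.
\end{corollary}

\begin{proof}
A state dimension below $d$ confines the output to a proper affine subspace. For state dimension $d$, combine Lemma \ref{lemDelta}(c) with (\ref{lower}). For the second claim we may assume $k\geq d$. A block is affine on each region of an arrangement of at most $k$ hyperplanes. So it has at most $\sum_{i\leq d}\binom ki\leq(ek/d)^d$ pieces, and $500e<1400$.
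\end{proof}

The target need not depend on the architecture. In fact, a typical continuous map is out of reach of all of them.

\begin{corollary}\label{corGeneric}
For each $D$, the closure of $\Net_D$ in $C(K,\R^d)$ is nowhere dense. Hence there is a dense $G_\delta$ set of maps, none of which can be uniformly approximated with any fixed family of blocks as in Lemma \ref{lemDelta}(c), even if arbitrary injective blocks are added.
\end{corollary}

\begin{proof}
An arbitrarily small change makes a given continuous map constant on a small subcube. Add a small multiple of a copy of $f_D$ rescaled to that subcube. By (\ref{lower}) and affine invariance, the result is not in the closure of $\Net_D$. The second claim follows from Baire's theorem and Lemma \ref{lemDelta}.
\end{proof}

\begin{remark}
An equicontinuous sequence that converges in $L^1(K)$ to a continuous map converges uniformly. So any sequence in $\Net_D$ that converges to $f_D$ in $L^1$, such as one provided by Theorem \ref{thZZY}, has Lipschitz constants tending to infinity.
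\end{remark}

We return to decision regions. A classifier only has to select the right index, which is much less than reproducing prescribed outputs. With $d+2$ classes the obstruction is nevertheless present.

\begin{theorem}\label{thClass}
Let $d\geq2$ and $D\geq1$. There are nonempty closed sets $\Gamma_1,\dots,\Gamma_{d+2}$ covering $K$ and a number $\delta>0$ with the following properties. Consider classifiers $F=\Lambda\circ H$ with $\Lambda:\R^d\to\R^{d+2}$ affine, and their closed decision regions $C_i$.
\begin{enumerate}
\item[(a)] For every $\eta>0$ there is such an $F$, with $H$ a single ReLU residual block, for which each $C_i\cap K$ lies within distance $\eta$ of $\Gamma_i$.
\item[(b)] If $H\in\Net_D$, then some $C_i\cap K$ contains a point at distance at least $\delta$ from $\Gamma_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $p>D$ be a prime and $\xi=e^{2\pi i/3}$. For $z\in\R^{d+2}$ put
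\[m(z)=\max\{z_1,z_2,z_3\},\qquad a(z)=\sum_{k=1}^3\xi^kz_k,\qquad\nu(z)=\big(z_{3+i}-m(z)\big)_{i=1}^{d-1}.\]
Embed $T=S^1\times[-1,1]^{d-1}$ smoothly in $K$, with coordinates $(\theta,u)$. On $T$ define scores
\[g_k=4\operatorname{Re}(\theta^p\xi^{-k})\quad(k=1,2,3),\qquad g_{3+i}=m(g)+u_i\quad(i=1,\dots,d-1).\]
Then $a(g)=6\theta^p$ and $\nu(g)=u$. The first three scores have sum zero, maximum at least $2$ and minimum at most $-2$. In particular $g_4\geq1$. Extend $g$ continuously to $K$, keeping $g_1+g_2+g_3=0$ and $g_4\geq1$. Let the $\Gamma_i$ be the closed decision regions of $g$ in $K$.

For (a), note that $g/g_4=\Lambda_0\circ f$ for a continuous $f:K\to\R^d$ and $\Lambda_0(y)=(y_1,y_2,-y_1-y_2,1,y_3,\dots,y_d)$. On the compact set of points at distance at least $\eta$ from $\Gamma_i$, the $i$-th entry of $\Lambda_0\circ f$ stays below the largest one by a positive gap. So it suffices to approximate $f$ well by one residual block, which is possible by \cite{Leshno}.

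For (b), choose $\delta$ such that each $g_i$ varies by less than $1/2$ over distances up to $\delta$. If (b) fails for $F$, then for all $x\in K$ and all $i$,
\begin{equation}\label{regret}
F_i(x)=\max_kF_k(x)\quad\Longrightarrow\quad g_i(x)>\max_kg_k(x)-1.
\end{equation}
By compactness, (\ref{regret}) survives small changes of $\Lambda$. We may therefore assume that $\Lambda$ maps $\R^d$ bijectively onto an affine hyperplane of $\R^{d+2}/\R(1,\dots,1)$ that misses the origin. The map $(a,\nu)$ is a positively homogeneous homeomorphism from this quotient onto $\C\times\R^{d-1}$. Normalizing $(a,\nu)\circ\Lambda$ to length one thus gives a continuous injection $\Pi:\R^d\to S^d$ that omits a nonempty open set. Choose a pole in that set and off the circle $Z=\{\nu=0\}\subset S^d$. After stereographic projection from the pole, $\Pi$ is a block with $\Delta\leq1$, so that $\Pi\circ H\in\Net_D$.

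We derive two facts from (\ref{regret}).

\emph{On $\partial T$, the vector $\nu(F)$ is not of the form $-\lambda u$ with $\lambda\geq0$.} Otherwise put $u_0=0$ and choose $i\in\{0,\dots,d-1\}$ with $u_i$ minimal. If $i\geq1$, the index $3+i$ maximizes $F$. If $i=0$, one of the indices $1,2,3$ does. In both cases the score of this index is at most $m(g)+\min_ju_j$, while the best score is $m(g)+\max_ju_j$. On $\partial T$ the difference is at least $1$, contrary to (\ref{regret}).

\emph{At points of $T$ where $\nu(F)=0$, the number $a(F)$ is not of the form $-\lambda\theta^p$ with $\lambda\geq0$.} Otherwise $(F_1,F_2,F_3)$ equals $-\frac\lambda6(g_1,g_2,g_3)$ up to a common constant. The index $k\leq3$ with the smallest $g_k$ then maximizes $F$, and $g_k\leq-2$ contradicts (\ref{regret}).

Now deform $(a(F),\nu(F))$ on $T$ in two linear steps, first to $(\theta^p,\nu(F))$ and then to $(\theta^p,u)$. By the two facts, the pair never vanishes, and its second entry never vanishes on $\partial T$. After normalization this is a homotopy into $S^d$ that avoids $Z$ on $\partial T$. So $\Pi\circ H$ has degree $\pm p$ on the interior $U$ of $T$ at the points of $Z$.

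The union of $\partial T$ and $\{x\in T:a(F)\in-[0,\infty)\theta^p\}$ is compact, and $\nu(F)$ has no zero on it. For small $\rho>0$, the set $V=\{(a,\nu)\in S^d:\|\nu\|<\rho\}$ therefore misses both the pole and the image of this union under $\Pi\circ H$. Proposition \ref{propWind} applies with $\alpha=a/|a|$ and yields a block with $\Delta\geq p>D$, a contradiction.
\end{proof}

The misplaced part of $C_i$ in (b) may be thin, so the theorem concerns the shape of the regions and gives no lower bound on the average classification error.

Prime degrees are only the simplest consequence of Lemma \ref{lemFill}. For polynomial targets in the plane, the lemma gives a necessary and sufficient condition: continuous blocks and approximation achieve no more than exact algebraic decomposition.

We use a classical fact from \cite{Ritt}, see also \cite{ZM}. The monodromy group of a complex polynomial $q$ acts transitively on a regular fibre. Suppose that it preserves a chain of partitions leading from the singletons to the whole fibre, in which each class at stage $j$ consists of $k_j$ classes of stage $j-1$. Then $q=q_L\circ\dots\circ q_1$ with polynomials $q_j$ of degree $k_j$.

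\begin{theorem}\label{thPoly}
Let $d=2$. A nonconstant complex polynomial $q$ is a locally uniform limit of networks in $\Net_D$ if and only if it is a composition of complex polynomials of degree at most $D$.
\end{theorem}

\begin{proof}
Sufficiency follows from Lemma \ref{lemDelta}(a). For necessity, let $\Sigma$ be a finite union of loops, with a common base point, that generate the fundamental group of the set of regular values of $q$. Then $S=q^{-1}(\Sigma)$ is a connected covering of $\Sigma$. Choose $r>0$ such that the closed $6r$-neighbourhood of $\Sigma$ contains no critical value. Choose $F=B_L\circ\dots\circ B_1\in\Net_D$ with $|F-q|<r$ on the preimage of this neighbourhood. Write $H_j=B_j\circ\dots\circ B_1$, with $H_0$ the identity, and $F=G_j\circ H_j$.

For $x\in S$ and $0<t\leq6$, let $V_t(x)$ be the open disc of radius $tr$ about $q(x)$. Let $U_t(x)$ be the component of $q^{-1}(V_t(x))$ that contains $x$. It is mapped biholomorphically onto $V_t(x)$. For $t\in\{3,4,5\}$, let $X_t(x)$ be the component of $F^{-1}(V_t(x))$ that contains $x$. From $|F-q|<r$ we get
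\[U_{t-1}(x)\subset X_t(x)\subset U_{t+1}(x).\]
The solutions of $F=q(x)$ in $U_{t+1}(x)$ lie in $U_1(x)$. So the linear homotopy to $q$ and (D3) give $\deg(F,X_t(x),V_t(x))=1$. By Lemma \ref{lemFill}, the set $H_j(X_t(x))$ is a component of $G_j^{-1}(V_t(x))$, and $H_j$ maps $X_t(x)$ onto it with a degree $e_j(x)=\pm1$. For $x,x'$ in one fibre of $q$, write $x\sim_jx'$ if $H_j(X_t(x))=H_j(X_t(x'))$. Otherwise these two sets are disjoint.

Neither $\sim_j$ nor $e_j$ depends on $t$. Indeed, let $q(x')=q(x)$ and let $z\in X_t(x)$ satisfy $H_j(z)=H_j(x')$. Then $F(z)=F(x')$, so $|q(z)-q(x)|<2r$ and $z\in U_2(x)$. Hence $x\sim_jx'$ holds exactly if $H_j(x')\in H_j(U_2(x))$. Taking $x'=x$ and using (D3), we also get $e_j(x)=\deg(H_j,U_2(x),H_j(x))$.

Both are preserved under continuation in $S$. If $z\in S\cap U_1(x)$, then also $x\in U_1(z)$, and
\[X_3(z)\subset X_4(x)\subset X_5(z).\]
All preimages of $H_j(z)$ in the largest of these sets lie in the smallest, so $e_j(x)=e_j(z)$. If moreover $z'\in S\cap U_1(x')$, $q(z')=q(z)$ and $z\sim_jz'$, then $H_j(X_4(x))$ and $H_j(X_4(x'))$ intersect, so $x\sim_jx'$. The converse follows by symmetry.

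Thus $e_j$ is constant on $S$, and the partitions $\sim_j$ of a fibre are invariant under monodromy. Clearly $\sim_0$ is equality, $\sim_L$ has one class, and $\sim_{j-1}$ refines $\sim_j$. By transitivity, each class of $\sim_j$ consists of the same number $k_j$ of classes of $\sim_{j-1}$. These correspond to $k_j$ disjoint bounded open sets $H_{j-1}(X_3(x))$, all of which $B_j$ maps onto the same set. By Lemma \ref{lemFill} applied to $H_j=B_j\circ H_{j-1}$, it does so with degree $e_je_{j-1}$ each time. On their union the degree is $\pm k_j$. Hence $k_j\leq\Delta(B_j)\leq D$, and the fact quoted above completes the proof.
\end{proof}

\section{Examples}
Our results concern all weights and all depths, so we illustrate them by explicit cases instead of training runs.

\begin{example}
Let $q(z)=z^N$ on the closed unit disc. Its distance from $\Net_D$ is zero if all prime factors of $N$ are at most $D$. Otherwise the distance is at least $1/2$. Indeed, let $p>D$ be a prime factor and let $F$ have error $\varepsilon<1/2$. Then Proposition \ref{propWind} applies with $U=\{0<|z|<1\}$, $V=\{\varepsilon<|y|<1-\varepsilon\}$, $\theta=(z/|z|)^{N/p}$ and $\alpha=y/|y|$.

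Thus $z^{1024}$ lies in $\Net_2$, while the very similar map $z^{1021}$ has distance at least $1/2$ from $\Net_{1020}$. A planar ReLU residual block with $44$ neurons has at most $991$ pieces. No stack of such blocks comes closer than $1/2$ to $z^{1021}$.
\end{example}

\begin{example}
A common choice of inner width is $k=4d$. For ReLU, Corollary \ref{corRes} leaves an error of at least $1/5600$ on some $1$-Lipschitz map, in every dimension $d\geq2$. Guaranteeing an error $\varepsilon<1/1400$ requires $k\geq d/(1400\,\varepsilon)$.
\end{example}

\begin{example}
Consider the transformers of \cite{Yun} on $n$ tokens of dimension $m$, where $d=nm\geq2$. Fix any number of heads, any head size and any hidden width. By Lemma \ref{lemDelta}(c), all these networks lie in one class $\Net_D$, with or without additive positional encodings. Place a rescaled copy of $f_D$ in a small cube whose images under the token permutations are pairwise disjoint, and extend it equivariantly. This gives a compactly supported, Lipschitz, permutation equivariant map that they cannot approximate uniformly. So the universality theorems of \cite{Yun} do not extend to the uniform norm for any fixed block size. Uniform approximation with fixed blocks is possible once the token dimension is enlarged \cite{FHP}.
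\end{example}

\section{Conclusion}
When the state of a network has the same dimension $d\geq2$ as its input and output, depth cannot replace the size of the blocks in uniform approximation. This holds for skip connections, attention and the usual non-monotone activations alike. Measured by the number of affine pieces per block, the worst error on Lipschitz maps has the same order at infinite depth as at depth one. The cause is that a bounded component of nonzero degree fills a component after every block, so that its degree has to factor.

Three questions are not answered here. The method uses all $d$ output coordinates, or $d+2$ classes, and does not decide the case of scalar outputs. For large fixed inner width, the exact value of $\omega_{\min}$ between $d+1$ and $2d$ is unknown. Finally, our rate is sharp in the number of pieces, but we do not know whether the order $1/k$ in Corollary \ref{corRes} is attained by residual blocks of inner width $k$.

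\end{document}
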